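# THE PROBABILITY OF PRINCIPALITY IN MAHALANOBIS MATCHING WITH NORMAL AND SPECIAL COVARIATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A Mahalanobis matching is *principal* if it selects the same controls with and without a block of special covariates. Section 1 reviews Neel's approximate lower bound for the probability $p_I$ of this event and fixes the model. There are $m$ treated units, $n$ controls, $p$ proportional normal covariates with bounded mean shift per coordinate, and a fixed independent block of special covariates with finite variance. The control covariance is known. Section 2 gives a finite-sample lower bound. Section 3 determines $p_I$ for matching with replacement, with an error that vanishes as $n\to\infty$ uniformly in $m$ and $p$. It also shows that the previously stated rate $1-p_I=O(1/p)$ is incorrect. Section 4 determines $p_I$ asymptotically for optimal pair matching, when $m/n\to\kappa\in(0,1)$, $p/n^2\to\infty$, and the special covariates are nondegenerate with finite fourth moments. In that regime principality sets in at $p\asymp n^2\sqrt{\log n}$, against $p\asymp n^2\log n$ with replacement.

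## 1. BACKGROUND

**1.1. Matching with Special Covariates.** Rubin and Thomas [RT92] showed that affinely invariant matching on proportional ellipsoidal covariates is equal percent bias reducing, and [RS06] extends this to certain mixtures. Additional special covariates, such as binary ones, can destroy the property. It is therefore natural to ask how often they affect the matching at all.

We use the normal case of the canonical form in [RT92]. Control $j\le n$ has covariates $(X_j,U_j)\in\mathbb R^p\times\mathbb R^s$, and treated unit $i\le m$ has covariates $(Y_i,V_i)$, where
$$X_j\sim N(0,I_p),\qquad Y_i=\mu+\sigma Z_i,\qquad Z_i\sim N(0,I_p).$$
All of the $X_j,U_j,Z_i,V_i$ are independent. The $U_j$ share a law with covariance $I_s$, and the $V_i$ share a law with finite second moment. These two laws and $\sigma>0$ are fixed. We assume that $n\ge2$ and that $\delta=|\mu|^2/p$ is bounded, and we put $a=\sigma^2+\delta$.

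With respect to the population control covariance, the squared Mahalanobis distance is $A_{ij}+B_{ij}$, where
$$A_{ij}=|Y_i-X_j|^2,\qquad B_{ij}=|V_i-U_j|^2 .$$
We assume that $\Gamma:=\mathbb E(B_{11}-B_{12})^+$ is positive. Otherwise the special covariates never matter.

**1.2. Principality.** *Matching with replacement* gives each treated unit its nearest control. *Optimal pair matching* [Ros89] here means the injection $[m]\to[n]$ with least total squared distance.

**Definition 1.** Let $\pi$ and $\pi'$ be the matchings obtained from $A$ and from $A+B$. The matching is *principal* if $\pi$ and $\pi'$ use the same controls with the same multiplicities. We write $p_I$ for the probability of this event, and $p_I^*=\mathbb P(\pi=\pi')\le p_I$.

The notion is due to Neel. For matching with replacement and bounded special covariates, [Nee15, Theorem 4.1] gives
$$p_I\ \ge\ \left(\frac{1-\Phi\big(c_s/\bar\sigma+\Phi^{-1}(\alpha_n)\big)}{1-\alpha_n}\right)^{m(n-1)} .$$
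Here $c_s$ is a worst-case bound on the contribution of the special covariates, $\bar\sigma^2=\operatorname{Var}A_{11}$, and $\alpha_n\asymp1/n$. The statement is phrased for ellipsoidal laws, but the calculation is for normal ones. It is also approximate, since it replaces the distances by normal variables and their minimum by its mean. Corollary 4.2 there asserts that $1-p_I=O(1/p)$. Problems 2 and 3 there ask for a tighter lower bound, an upper bound, and an extension to unbounded special covariates. We know of no later work on these questions.

**1.3. Stability of Random Optimization Problems.** The closest general result is that of Friedlander [Fri26]. By summing the Gaussian measures of translated cones, he bounds the probability that an optimal vertex of a $0/1$ polytope survives *every* cost perturbation of a given size. We use the same device in Sections 2 and 3.1. Principality concerns one particular perturbation, whose terms partly cancel, and an exact answer has to account for this cancellation.

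Section 4 borrows three further ideas. Conditioning on all costs but one is the isolation argument of [BV06]. Controlling dual variables by expansion follows [FS07]. Trees formed by re-solving an assignment problem after deleting one vertex are studied in [CSS26]. Other notions of stability for random assignment appear in [Ald01, MS21, CR24].

**1.4. Results.** Define
$$\Psi(t)=\mathbb E\left[\frac1{\mathbb E\big(e^{t(B_{11}-B_{12})^+}\mid V_1,U_1\big)}\right],\qquad 
\mathcal I(t)=\frac12\log(1+2t)-\frac t{1+2t}+\frac{2at^2}{(1+2t)^2}.$$
The function $\mathcal I$ increases from $0$ to $\infty$. Let $\theta$ solve $p\,\mathcal I(\theta)=\log n$. In the model of Section 1.1 we prove the following.

- With replacement, $p_I=\Psi(\theta)^m+o(1)$ as $n\to\infty$, uniformly in $m$ and $p$ (Theorem 3.3). For normal covariates this supplies the sharp lower bound, the upper bound and the unbounded case requested in [Nee15].
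- For $m=1$ and fixed $n$, the true order of $1-p_I$ is $p^{-1/2}$ (Corollary 3.4).
- For optimal pair matching, $p_I=\exp\{-c\,m(\log n)^{1/4}/\sqrt p\}+o(1)$ with an explicit $c$ (Theorem 4.6). This requires $m/n\to\kappa\in(0,1)$, $p/n^2\to\infty$, finite fourth moments, and nonconstant $V_1$. The main step is an exponential limit law for the number of units rematched when a control is deleted.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. It suffices to prove each limit statement along subsequences, so we assume that $\delta$ converges.

## 2. A FINITE-SAMPLE BOUND

Let $Z$ be a standard normal vector, let finitely many sets $\Omega_k$ partition its space up to null sets, and let $J$ be the index with $Z\in\Omega_J$. For any vectors $b_k$, a change of variables gives
$$\sum_k\mathbb P(Z\in\Omega_k+b_k)=\mathbb E\exp\big(-\langle Z,b_J\rangle-|b_J|^2/2\big).\tag{1}$$

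In this section only, the controls and the special covariates are arbitrary and deterministic.

**Proposition 2.1.** *Let $Y_i\sim N(\mu_i,\sigma_i^2I_p)$ be independent. Suppose that $b=\min_{j\ne k}\langle X_j,X_j-X_k\rangle>0$. Put $R=\max_j|X_j|$ and $t_i=R(\max_jB_{ij}-\min_jB_{ij})/(2\sigma_ib)$. Then both matching rules satisfy*
$$p_I^*\ge\exp\Big(-\sum_i\big(t_i\sqrt{2\log n}+t_i^2/2\big)\Big).$$

*Proof.* Write $Y_i=\mu_i+\sigma_iZ_i$, and let $\Omega_\pi$ be the set of $(Z_i)$ for which $A$ selects $\pi$. Adding $t_iX_{\pi(i)}/R$ to $Z_i$ raises each $A_{ik}-A_{i\pi(i)}$, $k\ne\pi(i)$, by at least $\max_jB_{ij}-\min_jB_{ij}$. On the resulting translate of $\Omega_\pi$, both $A$ and $A+B$ therefore select $\pi$. In particular the translates are disjoint. Now apply (1), Jensen's inequality, and $\mathbb E\max_j\langle Z_i,X_j\rangle\le R\sqrt{2\log n}$. ∎

By conditioning, the bound applies to scale mixtures of normals, including the multivariate $t$.

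## 3. MATCHING WITH REPLACEMENT

Let $\mathcal X$ denote all the control data. Given $\mathcal X$, the treated units are matched independently, so we begin with one unit. Write $Z=Z_1$, $A_j=A_{1j}$, $B_j=B_{1j}$, $J=\pi(1)$ and $\mathcal C=\{\pi'(1)\ne J\}$. Set
$$Q=\mathbb P(\mathcal C\mid\mathcal X),\qquad \alpha=\max_j\mathbb P(J=j\mid\mathcal C,\mathcal X),$$
with $\alpha=0$ if $Q=0$. Our goal is to show that, as $n\to\infty$ with $p$ arbitrary,
$$\frac{Q}{1-\Psi(\theta)}\to1\quad\text{and}\quad\alpha\to0\qquad\text{in probability.}\tag{2}$$

**3.1. Many Normal Covariates.** Put $r=\sqrt{(\log n)/p}$, $b_j=X_j/(2\sigma p)$ and $\vartheta=\mathbb E(\langle Z,b_J\rangle\mid X)$.

**Lemma 3.1.** *If $r\to0$, then $\mathbb P(\mathcal C)=\Gamma\,\mathbb E\vartheta+o(r)$. If also $n\to\infty$, then (2) holds.*

*Proof.* By Bernstein's inequality, outside an event of probability at most $2n^2e^{-cpr}=o(r)$,
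$$\max_{j,k}\big|\langle X_j,X_k\rangle/p-\mathbf 1_{j=k}\big|\le\sqrt r .$$
We have $|\vartheta|\le C\sqrt{\log n}\,\max_j|X_j|/p$, which has $L^2$ norm $O(r)$. So the exceptional event contributes $o(r)$ to $\mathbb E\vartheta$. In the first two steps we condition on an $X$ satisfying the display, and all estimates are uniform in such $X$.

*Step 1: near ties.* Let $K$ be the second nearest control under $A$, and put
$$D=A_K-A_J,\qquad N_t=\#\{k\ne J:A_k-A_J<t\},\qquad M_j=\min_{k\ne j}(A_k-A_j).$$
As $Z$ moves with velocity $b_j$, $M_j$ increases at a rate in $[1-2\sqrt r,1+2\sqrt r]$. Hence $\{M_j>t\}$ lies between the two translates of $\{M_j>0\}$ by $tb_j/(1\pm2\sqrt r)$. The variable $\max_j|\langle Z,b_j\rangle|/r$ is uniformly sub-Gaussian, so (1) gives
$$\sum_j\mathbb P(M_j>t)=1-t\vartheta+o(r),$$
uniformly for bounded $t$ of either sign.

For $t>0$ this sum equals $\mathbb P(D>t)$, and at $-t$ it equals $1+\mathbb EN_t$. Thus, for bounded $t>0$,
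$$\mathbb P(D\le t)=t\vartheta+o(r),\qquad \mathbb P(N_t\ge2)\le\mathbb EN_t-\mathbb P(N_t\ge1)=o(r).\tag{3}$$
For all $t>0$ we also have
$$\mathbb P(D\le t)\le Ctr,\qquad \mathbb P(|M_j|\le t)\le Ct/\sqrt p.\tag{4}$$
The first bound is trivial if $tr>1$, and otherwise follows from (1) and $e^{-y}\ge1-y$. The second follows by conditioning on the component of $Z$ orthogonal to $X_j$.

*Step 2: the special covariates.* For fixed $T$, let $\mathcal C_T=\{D<B_J-B_K,\ B_J\le T\}\subset\mathcal C$. Since $B_j\ge0$, almost surely
$$\mathcal C\setminus\mathcal C_T\subset\{N_T\ge2\}\cup\{D\le B_J,\ B_J>T\}.$$
The pair $(B_J,B_K)$ is independent of $Z$ and has the law of $(B_1,B_2)$. By (3) and (4),
$$\mathbb P(\mathcal C_T)=\vartheta\,\mathbb E[(B_1-B_2)^+;B_1\le T]+o(r),\qquad \mathbb P(\mathcal C\setminus\mathcal C_T)\le Cr\,\mathbb E[B_1;B_1>T]+o(r).$$
Letting $T\to\infty$ proves the first assertion.

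Now let $n\to\infty$. Changing $U_j$ changes $\mathbb P(\mathcal C_T\mid\mathcal X)$ by at most $\zeta_j=\mathbb P(j\in\{J,K\},\,D\le T)$. By (4),
$$\sum_j\zeta_j\le CTr,\qquad \max_j\zeta_j\le CT/\sqrt p=o(r).$$
The Efron–Stein inequality bounds the variance of $\mathbb P(\mathcal C_T\mid\mathcal X)$ by $\sum_j\zeta_j^2=o(r^2)$. Moreover $\alpha Q\le\max_j\zeta_j+\mathbb P(\mathcal C\setminus\mathcal C_T\mid\mathcal X)$. Letting $T\to\infty$ again, we obtain
$$Q=\Gamma\vartheta+o_P(r),\qquad \alpha Q=o_P(r).$$

*Step 3: the value of $\vartheta$.* The function
$$f(u)=\mathbb E\Big[\max_j\big(2\langle\mu+uZ,X_j\rangle-|X_j|^2+p\big)\,\Big|\,X\Big]$$
is convex, and $f'(\sigma)=4\sigma p\vartheta$. Given $Z$, the terms of the maximum are i.i.d. and centred, with variance $(2+4\delta+4u^2+o_P(1))p$. After a rotation, each is a sum of $p$ i.i.d. sub-exponential variables. Since $\log n=o(p)$, Cramér's moderate deviation theorem shows that the maximum is
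$$(2+o_P(1))\sqrt{(1+2\delta+2u^2)\,p\log n}.$$
By the Gaussian Poincaré inequality, its variance given $X$ is at most $4u^2\max_j|X_j|^2=O_P(p)$. So $f(u)$ has the same asymptotics. Convexity allows us to differentiate them, which gives $\vartheta=(1+o_P(1))\,r/\sqrt{1+2a}$.

Finally, $\mathcal I(t)\sim(1+2a)t^2$ at zero, so $\theta\sim r/\sqrt{1+2a}$. Dominated convergence, with dominating variable $B_{11}$, gives $(1-\Psi(\theta))/\theta\to\Gamma$. This proves (2). ∎

**3.2. Few Normal Covariates.**

**Lemma 3.2.** *If $n\to\infty$ and $(\log n)/p\to c\in(0,\infty]$, then (2) holds.*

*Proof.* Here $\theta\to\theta_0\in(0,\infty]$, and $\Psi(\theta_0)<1$, where $\Psi(\infty)=\lim_{t\to\infty}\Psi(t)$. We show that units 1 and 2 keep their matches asymptotically independently, each with probability tending to $\Psi(\theta_0)$, and that $\mathbb P(\pi(1)=\pi(2))\to0$. This suffices. The first statement identifies the limits of $\mathbb EQ$ and $\mathbb EQ^2$, and the probability in the second bounds $\mathbb E(\alpha Q)^2$.

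Let $F_i(t)=\mathbb P(A_{i1}\le t\mid Y_i)$, and define $t_i$ by $F_i(t_i)=1/n$. By Prékopa's theorem, $\log F_i$ is concave.

*Case $c<\infty$.* Then $p\to\infty$, and in probability $|Y_i|^2/p\to a$ and $|Y_1-Y_2|^2/p\to2\sigma^2$. We condition on $Y_1,Y_2$ and use
$$\mathbb Ee^{-t|y-X_1|^2}=(1+2t)^{-p/2}e^{-t|y|^2/(1+2t)}.\tag{5}$$
By the Gärtner–Ellis theorem, $p^{-1}\log F_i(pu)$ converges on $0<u<1+a$. The limit has value $-\mathcal I(t)$ and slope $t$ at $u=(1+2t)^{-1}+a(1+2t)^{-2}$. By concavity the derivatives converge locally uniformly. Hence $nF_i(t_i+y)\to e^{\theta_0y}$ for each real $y$.

Next, $(A_{11}+A_{21})/2=|X_1-(Y_1+Y_2)/2|^2+|Y_1-Y_2|^2/4$. Chernoff's bound with (5) at $t=\theta_0$ therefore gives
$$n\,\mathbb P(A_{11}\le t_1+y,\ A_{21}\le t_2+y)\le\exp\Big(-\frac{\theta_0^2|Y_1-Y_2|^2}{2(1+2\theta_0)}+o(p)\Big)\to0 .$$
It follows that $\mathbb P(\pi(1)=\pi(2))\to0$. It also follows that the two marked point processes $\{(A_{ij}-t_i,U_j)\}_j$ converge, on every left half-line, to independent Poisson processes of intensity $\theta_0e^{\theta_0y}dy$ with i.i.d. marks.

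In the limit, condition on $V_1$, on the leftmost point $y$, and on its special distance $b$. Only points in $(y,y+b]$ can overtake it. The number that do is Poisson with mean
$$e^{\theta_0y}\Big(\mathbb E\big(e^{\theta_0(b-B_{12})^+}\mid V_1\big)-1\Big).$$
Since $e^{\theta_0y}$ is standard exponential, the probability that none does is $\Psi(\theta_0)$.

*Case $c=\infty$.* Markov's inequality gives $F_i(2p+2|Y_i|^2)\ge1/2$. By concavity, wherever $F_i\le n^{-1/2}$ the slope of $\log F_i$ is at least
$$\frac{\frac12\log n-\log2}{2p+2|Y_i|^2},$$
which tends to infinity in probability. So for every fixed $k$, the $k$ smallest of the $A_{ij}$ differ by $o_P(1)$. Their marks are i.i.d. Hence, up to probability $o(1)$, unit $i$ keeps its match exactly when $B_{i\pi(i)}$ equals the essential infimum of $B_{i1}$ given $V_i$. That event has probability $\Psi(\infty)$.

Integrating the normal density over a cube about $Y_i$ gives $F_i(\epsilon p)\ge\exp(-C_\epsilon p-|Y_i|^2)$ for every $\epsilon>0$. Thus $A_{i\pi(i)}=o_P(p)$, while $|Y_1-Y_2|^2/p$ is bounded away from zero in probability. Therefore $\pi(1)\ne\pi(2)$ with probability tending to one, and in that case the two marks are independent. ∎

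**3.3. The Probability of Principality.**

**Theorem 3.3.** *For matching with replacement in the model of Section 1.1, as $n\to\infty$,*
$$\sup_{m,p\ge1}\big|p_I-\Psi(\theta)^m\big|\to0,$$
*and the same holds for $p_I^*$. In particular, if also $p/\log n\to\infty$, then*
$$p_I=\exp\left(-\Gamma m\sqrt{\frac{\log n}{(1+2a)\,p}}\right)+o(1).$$

*Proof.* Lemmas 3.1 and 3.2 establish (2) along every sequence. Put $q=1-\Psi(\theta)$. We have $p_I^*=\mathbb E(1-Q)^m$, and
$$\sup_m|(1-Q)^m-(1-q)^m|\le\frac{|Q-q|}{\min(Q,q)}.$$
This proves the claim for $p_I^*$. The same inequality gives the exponential form, because $q\sim\Gamma r/\sqrt{1+2a}$ when $r\to0$.

It remains to show that changes rarely cancel. Condition on $\mathcal X$ with $\alpha\le1/2$, and on the set of $N\ge1$ units whose match changes. Their pairs $(\pi(i),\pi'(i))$ are i.i.d. Principality has two consequences.

First, the new control of the first such unit is the old control of another. This has probability at most $N\alpha$.

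Second, $\sum_i(2^{\pi(i)}-2^{\pi'(i)})=0$. Each of the $N$ summands determines its pair, so its atoms have mass at most $1/2$. By the Kolmogorov–Rogozin inequality, the atoms of such a sum have mass at most $C/\sqrt N$.

Since $\min(N\alpha,C/\sqrt N)\le C\alpha^{1/3}$ and $\alpha\to0$ in probability, $p_I-p_I^*\to0$. ∎

**Corollary 3.4.** *Let $m=1$, fix $n\ge2$, and let $e_n$ be the expected maximum of $n$ independent standard normals. As $p\to\infty$,*
$$1-p_I\sim\frac{\Gamma e_n}{\sqrt{(2+4a)\,p}}.$$

*Proof.* The index $J$ maximizes $2\sigma\langle Z,X_j\rangle+(2\langle\mu,X_j\rangle-|X_j|^2+p)$. After division by $\sqrt p$, these $2n$ summands converge jointly to independent normals with variances $4\sigma^2$ and $2+4\delta$, and their second moments are bounded. Hence $\mathbb E\langle Z,X_J\rangle/\sqrt p\to2\sigma e_n/\sqrt{2+4a}$. Now apply Lemma 3.1. ∎

The rate $O(1/p)$ in [Nee15, Corollary 4.2] comes from taking $\bar\sigma$ to be of order $p$. Its order is $\sqrt p$.

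## 4. OPTIMAL PAIR MATCHING

Without replacement, a single change can displace a chain of units. Throughout this section we assume
$$m/n\to\kappa\in(0,1),\quad p/n^2\to\infty,\quad \mathbb E|U_1|^4+\mathbb E|V_1|^4<\infty,\quad \tau:=\operatorname{tr}\operatorname{Cov}V_1>0.\tag{6}$$
We call treated units *rows* and controls *columns*. Put
$$G_{ij}=\frac{\langle Z_i,X_j\rangle}{\sqrt p},\quad \xi_j=\frac{p+|\mu|^2-|X_j-\mu|^2}{\sqrt{(2+4\delta)p}},\quad \omega=\frac{\sqrt{2+4\delta}}{2\sigma},\quad \varepsilon=\frac1{2\sigma\sqrt p}.$$
Up to row constants, $-\varepsilon A_{ij}$ equals $W_{ij}=G_{ij}+\omega\xi_j$. So $\pi$ maximizes $\sum_iW_{i\pi(i)}$ for the data $x=(G,\xi)$, and $\pi'$ does so for $x+H$, where $H=(-\varepsilon B,0)$.

By Lemma 6.1 in the Appendix, **we may take $x$ to be a standard normal vector independent of $H$**. This changes $p_I$ and $p_I^*$ by $o(1)$. Let $\gamma$ be the density of $x$. Let $h=\phi/\bar\Phi$, which is increasing and satisfies $h(t)\le1+|t|$. Finally, put
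$$\ell=\sqrt{2\log n},\qquad z=\bar\Phi^{-1}(\kappa),\qquad \eta=h(z)/\omega,\qquad \lambda=m\varepsilon\sqrt{\tau\eta\ell}.$$

**4.1. Exchanges and Ties.** An injection $\pi$ divides the columns into *used* and *free* ones. For $j=\pi(i)$ and $k\ne j$, draw an arc $j\to k$ with cost $W_{ij}-W_{ik}$. An *exchange* $\Delta$ is either a simple directed cycle or a simple directed path from a used column to a free one. Write $d(\Delta)$ for its cost and $|\Delta|$ for its number of arcs, and write $j\in\Delta$ if one of its arcs leaves $j$.

Any other injection differs from $\pi$ by disjoint exchanges. So $\pi$ is optimal exactly on the cone $\Omega_\pi$ where all $d(\Delta)\ge0$. We measure ties by
$$\nu(f)=\sum_{\pi,\Delta}\int_{\Omega_\pi\cap\{d(\Delta)=0\}}f(\pi,\Delta,y)\,\frac{\gamma(y)}{|\nabla d(\Delta)|}\,dy,$$
where $dy$ is surface measure. Carrying out $\Delta$ and then reversing its direction describes the same tie from the other side. This operation preserves $\nu$.

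Now let $\pi$ be optimal for $x$. Unqualified sums over $j$ will run over used columns. For $j=\pi(i)$ we define two critical values.

- Let $\Delta_j$ be the cheapest exchange with $j\in\Delta_j$. Put $g_j=G_{ij}-d(\Delta_j)$, and let $x^j$ be $x$ with $G_{ij}$ lowered to $g_j$.
- Let $P_j$ be the cheapest path from $j$ to a free column, and let $L_j=|P_j|$. Put $c_j=\xi_j-d(P_j)/\omega$ and $\eta_j=h(c_j)/\omega$, and let $x_{(j)}$ be $x$ with $\xi_j$ lowered to $c_j$.

These minimizers are almost surely unique, and $L_j$ is the number of rows rematched if column $j$ is deleted. There are no negative cycles, so a terminal segment of a cheapest path is cheapest. The paths $P_j$ therefore form a forest rooted at the free columns.

**Lemma 4.1.** *For nonnegative $f_j$ and $f$,*
$$\nu\Big(\sum_{j\in\Delta}f_j\Big)=\mathbb E\sum_jh(g_j)\,f_j(\pi,\Delta_j,x^j),\tag{7}$$
$$\nu(f;\ \Delta\text{ a path})=\mathbb E\sum_j\eta_j\,f(\pi,P_j,x_{(j)}).\tag{8}$$
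*Let $\mathcal H$ be generated by $\pi$, $G$ and the $\xi_k$ of the free columns. Then all $P_j$ and $c_j$ are $\mathcal H$-measurable, and for $\mathcal H$-measurable $y_j\ge0$,*
$$\mathbb P\big(d(P_j)\ge y_j\text{ for all }j\mid\mathcal H\big)\le\exp\Big(-\sum_j\eta_jy_j\Big).\tag{9}$$

*Proof.* Fix $\pi$ and $j=\pi(i)$. The coordinate $G_{ij}$ has coefficient $1$ in $d(\Delta)$ if $j\in\Delta$, and coefficient $0$ otherwise. With the other coordinates fixed, the section of $\Omega_\pi$ is thus either empty or $[g_j,\infty)$. In the latter case $\nu$ gives weight $\phi(g_j)$ to its endpoint, while the section has probability $\bar\Phi(g_j)$. This proves (7).

Similarly, $\xi_j$ has coefficient $\omega$ in the paths starting at $j$, and coefficient $0$ in all other exchanges. This proves (8) and the measurability. It also shows that, given $\mathcal H$, the used $\xi_j$ are independent normals conditioned on $\xi_j\ge c_j$. Now (9) follows from $\bar\Phi(c+t)\le\bar\Phi(c)e^{-th(c)}$ for $t\ge0$. ∎

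**4.2. The Critical Values.** Put $\beta=\ell^{-1/2}$ and $k_0=\lceil ne^{-\sqrt\ell/3}\rceil$. Call an exchange *high* if all $2|\Delta|$ entries of $G$ in its cost are at least $\ell-2\beta$. Since $h(g_j)\le1+\max|G_{ik}|$, the normal tail bound shows that every random set $\mathcal J$ of used columns satisfies
$$\mathbb E\sum_{j\in\mathcal J}h(g_j)\le4\ell\,\mathbb E|\mathcal J|+o(1).\tag{10}$$

**Lemma 4.2.** *We have*
$$\mathbb E\sum_j|\eta_j-\eta|=o(n),\qquad \mathbb E\sum_j|h(g_j)-\ell|=o(n\ell),\qquad \nu(\Delta\text{ not high})=O(\ell k_0).$$

*Proof.* Put $w_j=-\omega c_j$ for used columns, $w_k=-\omega\xi_k$ for free columns, and $u_i=G_{i\pi(i)}-w_{\pi(i)}$. The triangle inequality for cheapest paths says that $G_{ik}\le u_i+w_k$ for all $i,k$.

The probability that some $k_0\times k_0$ submatrix of $G$ has all entries below $\ell-\beta$ is at most
$$4^n\exp\big(-k_0^2\bar\Phi(\ell-\beta)\big)\le4^n\exp\big(-cne^{\sqrt\ell/3}/\ell\big)\le e^{-n}$$
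for large $n$. Exclude this event. Let $u_*$ and $w_*$ be the $k_0$-th smallest $u_i$ and $w_k$. Then $u_*+w_*\ge\ell-\beta$. All but $2k_0$ matched pairs have $u_i\ge u_*$ and $w_j\ge w_*$, and hence $G_{ij}=u_i+w_j\ge\ell-\beta$.

The expected number of entries above $\ell+\beta$ is at most $ne^{-\sqrt\ell}$. So all but $o_P(n)$ used columns have $w_*\le w_j\le w_*+2\beta$. With $c_*=-w_*/\omega$, these columns satisfy $\xi_j\ge c_j=c_*+O(\beta)$. All but $k_0$ free columns satisfy $\xi_k\le c_*$. The Glivenko–Cantelli theorem now forces $c_*\to z$ in probability. The bound $\eta_j\le(1+|\xi_j|)/\omega$ gives uniform integrability, and the first claim follows.

Given $\pi$ and the other coordinates, a matched entry $G_{ij}$ is a normal conditioned to exceed $g_j$. For large $n$ we have $\bar\Phi(\ell-\beta)\le\frac12\bar\Phi(\ell-2\beta)$, so
$$\mathbb E\#\{j:g_j<\ell-2\beta\}\le2\,\mathbb E\#\{i:G_{i\pi(i)}<\ell-\beta\}=O(k_0).$$
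Thus $\ell-2\beta\le g_j\le\ell+\beta$ with $O(k_0)$ exceptions in expectation. The second claim follows from (10) and $h(t)\sim t$.

By (7), the $\nu$-integral of the number of matched entries of $\Delta$ below $\ell-2\beta$ is $O(\ell k_0)$. Viewing a tie from the other side swaps its matched and unmatched entries, so the same bound holds for the unmatched ones. This is the third claim. ∎

By (7), (8) and (10),
$$\mathbb E\sum_j\eta_jL_j\le\nu(|\Delta|)=O(n\ell).\tag{11}$$

**4.3. The Lengths of the Paths.** Put $\Lambda=\ell^{5/4}$. Call a used column $j$ *regular* if $P_j$ is high and $L_j\le\Lambda/2$. Let $\mathcal N$ count ordered pairs of regular columns in the same tree, including equal pairs. Let $T^*$ be the largest number of used columns in one tree.

**Lemma 4.3.** *The expected number of irregular used columns is $o(n)$. Also $\mathbb E\mathcal N\le n^{1+o(1)}$ and $\mathbb ET^*=o(n)$. Finally,*
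$$\nu(|\Delta|;\ \text{cycle},\ |\Delta|\le\Lambda)=o(n),\qquad \nu(|\Delta|;\ \text{cycle})=o(n\ell).$$

*Proof.* By (8), (11) and Lemma 4.2, the sum of $\eta_j$ over irregular columns has mean $O(\ell k_0+n\ell/\Lambda)=o(n)$. Lemma 4.2 lets us replace $\eta_j$ by $\eta$, which proves the first claim.

The entries of $G$ that are at least $\ell-2\beta$ form a bipartite graph with independent edges, each of probability at most $e^{2\sqrt\ell}/n$. We have $(e^{2\sqrt\ell})^{2\Lambda}=n^{o(1)}$. Counting paths shows that, in expectation, at most $n^{1+o(1)}$ pairs of columns are within distance $2\Lambda$, and at most $n^{o(1)}$ columns lie on cycles with at most $2\Lambda$ edges.

The first count bounds $\mathbb E\mathcal N$. Since $T^*$ is at most $\sqrt{\mathcal N}$ plus the number of irregular columns, $\mathbb ET^*=o(n)$.

An exchange that is high at $x^j$ is also high at $x$. So by (7), (10) and the second count, high cycles with $|\Delta|\le\Lambda$ contribute at most $n^{o(1)}$ to $\nu(|\Delta|)$. The other cycles with $|\Delta|\le\Lambda$ contribute $O(\Lambda\ell k_0)=o(n)$.

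It remains to treat long cycles. The path $P_j$ is the same at $x^j$ as at $x$, since all paths from $j$ change cost equally. By (7), it is unique for all $j\in\Delta$ at $\nu$-almost every tie. Each arc $j\to k$ of a cycle satisfies $d(P_j)\le d(j\to k)+d(P_k)$, and if the cycle has cost zero these are all equalities.

Choose $k$ on the cycle with $L_k$ least. Then $P_k$ does not return to the cycle. Every other $P_j$ with $j\in\Delta$ therefore follows the cycle to $k$ and continues along $P_k$. So at least half of these $j$ have $L_j>|\Delta|/2$. By (7) and (10),
$$\nu(|\Delta|;\ \text{cycle},\ |\Delta|>\Lambda)\le2\,\mathbb E\sum_jh(g_j)\mathbf 1\{L_j>\Lambda/2\}=o(n\ell).\qquad∎$$

Formula (8) counts a tied path from its first column, and (7) counts it from each of its arcs. Comparing the two counts determines the law of its length.

**Proposition 4.4.** *The empirical distribution of $\eta L_j/\ell$ over used columns converges weakly, in probability, to the standard exponential law.*

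*Proof.* Fix $t>0$. Put $q=e^{-t\eta/\ell}$ and $\mathcal L=m^{-1}\sum_jq^{L_j}\in[0,1]$. For $k\in\{0,1\}$ consider
$$I_k=\nu\Big(\mathcal L^k\sum_{j\in\Delta}q^{L_j};\ \text{path}\Big).$$
A tied path is the cheapest path from its first column, so the $L_j$ along it are $|\Delta|,\dots,1$. The inner sum is therefore $\frac q{1-q}(1-q^{|\Delta|})$. The forest is the same at $x_{(j)}$ as at $x$, and $q/(1-q)\sim\ell/(t\eta)$. So (8) and Lemma 4.2 give
$$I_k=\frac{m\ell}t\Big(\mathbb E[(1-\mathcal L)\mathcal L^k]+o(1)\Big).$$
On the other hand, (7) gives
$$I_k=\mathbb E\sum_jh(g_j)\,q^{L_j}\,\mathcal L(x^j)^k\,\mathbf 1\{\Delta_j\text{ is a path}\}.$$
Passing from $x^j$ to $x$ raises the costs of paths through $j$ and leaves other costs unchanged. A cheapest path that avoids $j$ thus remains cheapest, and $|\mathcal L(x^j)-\mathcal L(x)|\le T^*(x^j)/m$. Applying (7) and then (8), we see that replacing $\mathcal L(x^j)$ by $\mathcal L(x)$ costs at most
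$$\nu\Big(\frac{T^*}m\sum_{j\in\Delta}q^{L_j};\ \text{path}\Big)\le\frac q{1-q}\,\mathbb E\Big[\frac{T^*}m\sum_j\eta_j\Big]=o(n\ell).$$
By Lemmas 4.3 and 4.2, dropping the indicator and replacing $h(g_j)$ by $\ell$ each cost $o(n\ell)$. Hence $I_k=m\ell\,(\mathbb E\mathcal L^{k+1}+o(1))$.

The two evaluations show that $\mathbb E[(1-(1+t)\mathcal L)\mathcal L^k]\to0$ for $k=0,1$. Therefore $\mathbb E(1-(1+t)\mathcal L)^2\to0$. So the empirical Laplace transform converges in probability to $1/(1+t)$ for every $t>0$. ∎

**4.4. The Effect of the Special Covariates.** Moving from $x$ to $x+tH$ adds $tS(\Delta)$ to $d(\Delta)$. For an exchange $j_0\to\dots\to j_L$ with rows $i_1,\dots,i_L$, and with $\bar v=\mathbb EV_1$,
$$\frac{S(\Delta)}\varepsilon=\sum_{k=1}^L(B_{i_kj_k}-B_{i_kj_{k-1}})=|U_{j_L}-\bar v|^2-|U_{j_0}-\bar v|^2-\sum_{k=1}^L2\langle V_{i_k}-\bar v,\,U_{j_k}-U_{j_{k-1}}\rangle .$$
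The terms of the last sum are centred and uncorrelated, with variance $8\tau$. Along a path they are stationary and $1$-dependent, so the central limit theorem applies. For a fixed exchange we obtain
$$\mathbb ES(\Delta)^2\le C\varepsilon^2|\Delta|,\qquad\text{and}\qquad \mathbb ES(\Delta)^\pm\sim2\varepsilon\sqrt{\tau L/\pi}\quad\text{for paths as }L\to\infty.\tag{12}$$
Put $\Sigma_\pm=\sum_j\eta_jS(P_j)^\pm$.

**Lemma 4.5.** *Both $\Sigma_+/\lambda$ and $\Sigma_-/\lambda$ tend to $1$ in $L^1$. Moreover, every random set $\mathcal J$ of used columns satisfies*
$$\mathbb E\sum_{j\in\mathcal J}\eta_j|S(P_j)|\le C\lambda\big(\mathbb E|\mathcal J|/n+o(1)\big)^{1/2}.\tag{13}$$

*Proof.* By (11) and (12), $\mathbb E\sum_j\eta_jS(P_j)^2=O(\varepsilon^2n\ell)$. The Cauchy–Schwarz inequality and Lemma 4.2 give (13).

Fix a large $R$. Restrict $\Sigma_\pm$ to the regular columns with $|\eta_j-\eta|\le1/R$ and $1/R\le\eta L_j/\ell\le R$. By (13) and the preceding results, the discarded part has mean at most $\lambda(CR^{-1/2}+o(1))$. By (12) and Proposition 4.4, the conditional mean of the retained part given $x$ is
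$$\lambda\Big(\frac2{\sqrt\pi}\int_{1/R}^R\sqrt u\,e^{-u}du+O(1/R)+o_P(1)\Big),$$
and it is at most $C_R\lambda$. Paths in different trees involve disjoint units, so their values of $S$ are conditionally independent. The expected conditional variance is thus at most $C\varepsilon^2\Lambda\,\mathbb E\mathcal N=o(\lambda^2)$. Now let $R\to\infty$. ∎

**Theorem 4.6.** *For optimal pair matching in the model of Section 1.1, under the assumptions (6), both $p_I$ and $p_I^*$ equal $e^{-\lambda}+o(1)$, where*
$$\lambda=m\,\sqrt{\frac{\tau\,\phi(\Phi^{-1}(\kappa))}{2\sigma\kappa\,p}}\ \left(\frac{\log n}{1+2\delta}\right)^{1/4}.$$

*Proof.* Substituting the definitions shows that this is the $\lambda$ used above.

*Crossings.* Follow the optimum along $x+tH$ for $0\le t\le1$. Almost surely it changes by one exchange at a time. Each change occurs at a tie $(\pi,\Delta,y)$ with $y=x+tH$ and $S(\Delta)<0$. On the corresponding face, the map $(y,t)\mapsto y-tH$ is injective with Jacobian $|S(\Delta)|/|\nabla d(\Delta)|$. Also
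$$\gamma(x)/\gamma(y)=\exp\big(t\langle x,H\rangle+t^2|H|^2/2\big).$$
Since $\mathbb E|H|^2=O(n^2/p)\to0$, this ratio is uniformly $1+o(1)$ on an event $\mathcal E$ of probability $1-o(1)$. Changing variables, we get for every $f\ge0$
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\text{changes}}f\Big]\le(1+o(1))\int_0^1\mathbb E_H\,\nu\big(S(\Delta)^-f\big)\,dt.\tag{14}$$

*Lower bound for $p_I^*$.* We may assume that $\lambda$ is bounded. If $\pi'\ne\pi$, there is a first change, and it satisfies $y-tH\in\Omega_\pi$. Apply (14) to the indicator of this condition.

By (11), (12) and Lemma 4.3, cycles contribute at most
$$C\varepsilon\,\nu(|\Delta|^{1/2};\ \text{cycle})\le C\varepsilon\big(o(n)+n\ell/\sqrt\Lambda\big)=o(\lambda).$$
By (8), the contribution of paths at time $t$ is
$$\mathbb E\sum_j\eta_jS(P_j)^-\,\mathbf 1\{x_{(j)}-tH\in\Omega_\pi\}.$$
The indicator requires $d(P_k)\ge tS(P_k)^+$ for every used $k\ne j$. Apply (9) conditionally on $H$, noting that $S(P_j)^+=0$ whenever $S(P_j)^->0$. By Lemma 4.5, the contribution is at most
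$$\mathbb E\big[\Sigma_-e^{-t\Sigma_+}\big]=\lambda e^{-t\lambda}+o(1),$$
uniformly in $t\in[0,1]$. Integrating gives $1-p_I^*\le1-e^{-\lambda}+o(1)$.

*Upper bound for $p_I$.* Take $f=|\Delta|$ in (14). The expected number of rows on which $\pi$ and $\pi'$ differ, restricted to $\mathcal E$, is at most
$$C\varepsilon\,\nu(|\Delta|^{3/2})=O(\varepsilon n^{3/2}\ell)=o(\sqrt n\,\ell).$$
So with probability $1-o(1)$ they differ on at most $n^{2/3}$ rows.

Let $\tilde\pi$ be the best matching for $x+H$ among those using the same columns as $\pi$. Let $\mathcal D$ be the set of columns at which $\tilde\pi$ and $\pi$ differ. If $|\mathcal D|\le n^{2/3}$, let $\mathcal J$ consist of the $j$ for which $P_j$ meets $\mathcal D$. Otherwise let $\mathcal J=\emptyset$. These objects are determined by $\mathcal H$ and $H$. The set $\mathcal J$ lies in at most $n^{2/3}$ trees, so by Cauchy–Schwarz it has at most $(n^{2/3}\mathcal N)^{1/2}$ regular members. Thus $\mathbb E|\mathcal J|=o(n)$.

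If the matching is principal, then $\tilde\pi=\pi'$. Outside an event of probability $o(1)$, each $P_j$ with $j\notin\mathcal J$ is then an exchange of $\pi'$ with the same rows. Its cost at $x+H$ is nonnegative, so $d(P_j)\ge S(P_j)^-$. By (9) and Lemma 4.5,
$$p_I\le o(1)+\mathbb E\exp\Big(-\sum_{j\notin\mathcal J}\eta_jS(P_j)^-\Big)=o(1)+\mathbb Ee^{-\lambda(1+o_P(1))}=e^{-\lambda}+o(1).$$
Since $p_I^*\le p_I$, the theorem follows. ∎

Theorems 3.3 and 4.6 together separate the two rules.

**Corollary 4.7.** *Assume (6) and $n^2\sqrt{\log n}\ll p\ll n^2\log n$. Then $p_I\to1$ for optimal pair matching, and $p_I\to0$ for matching with replacement.*

## 5. FURTHER QUESTIONS

**Problem 1.** Theorem 4.6 covers both sides of its threshold, but not $p=O(n^2)$, where we expect $p_I\to0$. Can that range be included, along with the cases $m/n\to0$ and $m/n\to1$?

**Problem 2.** For scale mixtures of normals we have only the lower bound of Proposition 2.1. What are the exact laws for these and other ellipsoidal families?

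**Problem 3.** How do the laws change when the control covariance is estimated?

## 6. APPENDIX

**6.1. The Gaussian Approximation in Section 4.** Comparisons of this kind for $G$ alone are known [BBH21]. We need a joint version with $\xi$.

**Lemma 6.1.** *If $m\le n$ and $p/n^2\to\infty$, the law of $(G,\xi)$ is within $o(1)$ in total variation of the standard normal law on $\mathbb R^{mn+n}$.*

*Proof.* To treat row $i$ of $G$, condition on $Z_1,\dots,Z_{i-1}$ and on the coordinates of the $X_j$ in an orthonormal basis of their span. These coordinates form an $n\times(i-1)$ standard normal matrix $M$, and the conditioning determines the earlier rows. Condition also on the squared length $R\sim\chi^2_{p-i+1}$ of the component of $Z_i$ orthogonal to that span.

Row $i$ is then $N(0,\Sigma)$ with $\Sigma=(MM^{\mathsf T}+RI_n)/p$. Since $u-1-\log u\le(u-1)^2/u$, its relative entropy with respect to $N(0,I_n)$ is at most $\frac p{2R}\|\Sigma-I_n\|_F^2$. This has mean $O(n^2m/p^2+n/p)$. By convexity and the chain rule, $G$ has relative entropy $O(n^2m^2/p^2+nm/p)=o(1)$. Pinsker's inequality proves the claim for $G$.

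Next let $\Pi$ be the projection onto the span of all the $Z_i$. Condition on the $Z_i$ and the $\Pi X_j$, which determine $G$. The $\xi_j$ are then independent affine functions of noncentral $\chi^2_{p-m}$ variables. Since $\mathbb E|\Pi\mu|^2=m\delta$, their conditional means have mean square $m/p$, and their common conditional variance is $1-O_P(m/p)$.

A noncentral $\chi^2_k$ variable is within $O(k^{-1/2})$ in total variation of the normal with the same mean and variance. To see this, write it as $\chi^2_{k-1}+\zeta^2+2b\zeta+b^2$ with $\zeta$ an independent standard normal. Apply the classical normal approximation to $\chi^2_{k-1}$, and note that the further shift by $\zeta^2-1$ costs $O(k^{-1/2})$ on average.

Replacing all the $\xi_j$ by normals therefore costs $O(n/\sqrt p)=o(1)$. The resulting product law has relative entropy $O_P(nm/p)=o_P(1)$ with respect to $N(0,I_n)$. So the conditional law of $\xi$ is asymptotically standard normal in total variation, which completes the proof. ∎
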